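# OPTIMAL TAIL DECAY RATES OF THE GOFFIN–CHEUNG–CUCKER CONDITION NUMBER FOR INDEPENDENT, UNIFORMLY ABSOLUTELY CONTINUOUS ROWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times m$ matrix, $n\ge m\ge2$, with independent unit rows whose laws satisfy $\mu(B)\le K\nu(B)^\alpha$, where $\nu$ is the uniform measure on the sphere and $0<\alpha\le 1$. We bound the tail $\mathrm P[\mathscr C(A)>t]$ of the Goffin–Cheung–Cucker condition number by an explicit function of $L/t$, where $L=m^3(CKn/m)^{1/\alpha}$ and $C$ is absolute. The bound decays like $t^{-m\alpha}$, $t^{-1}\ln t$ or $t^{-1}$ according as $m\alpha<1$, $m\alpha=1$ or $m\alpha>1$. In particular, it proves a conjecture of Hauser and Müller. For $n\ge8m$ and $K\ge1300$ we prove a worst-case lower bound of the same form, up to an absolute factor and with $\sqrt m\,(cKn/m)^{1/\alpha}$ in place of $L$. We also find the optimal tail exponent for independent rows with different positive smoothness parameters, and improve the exponent for Renegar's condition number when the row lengths are i.i.d. and independent of the directions.

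**AMS subject classifications.** Primary 90C31, 60D05; secondary 90C05, 52A22.

**Key words.** Condition numbers, conic feasibility, random matrices, uniform absolute continuity.

## 1. Introduction

Given $A\in\mathbb R^{n\times m}$, the conic feasibility problem asks which of the systems
$$Ax<0\qquad\text{and}\qquad A^{\mathrm T}y=0,\ y>0$$
is solvable. Its difficulty is measured by the Goffin–Cheung–Cucker condition number $\mathscr C(A)$ [5, 11] or by Renegar's number $\mathscr C_R(A)$ [14]. For instance, the interior-point method of [7] needs $O(\sqrt{m+n}\,(\ln(m+n)+\ln\mathscr C(A)))$ iterations. On random input, a tail bound for $\mathscr C(A)$ is thus a tail bound for the running time.

Hauser and Müller [13] studied i.i.d. rows with an absolutely continuous law $\mu$ on the unit sphere. They attached to $\mu$ a smoothness parameter $\alpha\in[0,1]$, the supremum of the exponents for which an inequality
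$$\mu(B)\le K\,\nu(B)^{\alpha}\qquad\text{for all Borel sets }B\tag{1.1}$$
holds with some $K$. For $\alpha>0$ their main theorem gives $\mathrm P[\mathscr C(A)>t]=\tilde O(t^{-\alpha})$, where the tilde allows an arbitrarily small loss in the exponent. They raised the exponent to $\min(1,2\alpha)$, showed that it cannot in general exceed $\min(1,m\alpha)$, and conjectured that this last value is correct [13, §8].

We prove the conjecture in a form that is uniform in all the parameters. For $\gamma>0$ put $\Phi_\gamma(u)=1$ when $u\ge1$, and for $0<u<1$ put
$$\Phi_\gamma(u)=\frac{u^\gamma-\gamma u}{1-\gamma}\quad(\gamma\ne1),\qquad \Phi_1(u)=u\ln\frac eu .$$
Let $n\ge m\ge2$, and let $S(t)$ be the supremum of $\mathrm P[\mathscr C(A)>t]$ over all matrices with independent rows satisfying (1.1). Theorems 5.1 and 8.1 give absolute constants $c,C>0$ such that, for all $t>0$,
$$\frac1{48}\,\Phi_{m\alpha}\!\left(\frac{\sqrt m\,(cKn/m)^{1/\alpha}}{t}\right)\le S(t)\le\Phi_{m\alpha}\!\left(\frac{m^3\,(CKn/m)^{1/\alpha}}{t}\right).\tag{1.2}$$
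The upper bound needs no further assumption. The lower bound is proved for $n\ge8m$ and $K\ge1300$, and uses i.i.d. rows. In that range (1.2) determines the dependence on $t$, $n$ and $K$, including a logarithm at $\alpha=1/m$. If also $\alpha\le1/\ln m$, the powers of $m$ can be absorbed into $c$ and $C$, so that the two sides differ only in their absolute constants.

When the rows are independent with smoothness parameters $0<\alpha_1\le\dots\le\alpha_n$, we show that the optimal exponent for fixed $n$ and $m$ is
$$\gamma_*=\min\Bigl(1,\ \min_{2\le k\le m}(m-k+1)(\alpha_1+\dots+\alpha_k)\Bigr).\tag{1.3}$$

For uniform rows, the rate $t^{-1}$ is due to Cheung, Cucker and Hauser [6], and Bürgisser, Cucker and Lotz [4] proved $\mathrm E\ln\mathscr C(A)\le2\ln m+3.31$. Bürgisser and Amelunxen [3] treat radially symmetric densities on spherical caps, with a pole allowed at the centre. Their tail exponent is half the smoothness parameter. Their constants are polynomial in the inverse radius of the cap, a feature that (1.2) does not reproduce.

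There is also relevant work in harmonic analysis. Drury [8] bounded $\int\prod_i f_i(x_i)\,|\det(x_1,\dots,x_m)|^{-g}\,d\nu^m$ by a multiple of $\prod_i\|f_i\|_p$, for $0<g<1$ and $1/p=1-g/m$. Gressman [12] and Valdimarsson [15] studied such determinant forms further, also with unequal exponents, and (1.3) is a counterpart of their results for condition numbers. For fixed $n$ and $m$, the conjectured $\tilde O$-estimate can in fact be deduced by combining Drury's inequality with the reduction to square submatrices in [6]. We have not seen this pointed out. That route does not give (1.2): it loses in the exponent, its constants grow exponentially with $m$, and its union bound costs $\binom nm$ where the true order for fixed $m$ and $\alpha>1/m$ is $n^{1/\alpha}$.

Our proof uses neither determinants nor submatrices. Like Blum and Dunagan [2], Dunagan, Spielman and Teng [9], and the authors of [3], we fix all rows but one and estimate the boundary of a convex set. We weight each row by the derivative of the margin with respect to it. Such derivatives were used for concentration estimates by Altschuler [1]. The main point is the choice of the free row. Either rows of low density carry substantial weight, or some row of high density lies close to the span of a few others. In the second case the relevant boundary is confined to a thin set, which compensates for the high density.

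## 2. Notation

Throughout, $n\ge m\ge2$. We write $\mathbb B^d$ for the closed Euclidean unit ball of $\mathbb R^d$, $\mathbb B=\mathbb B^m$, and $\nu$ for the uniform probability measure on $\mathrm S^{m-1}$. Densities on the sphere are taken with respect to $\nu$. The letters $c,C$ denote positive absolute constants that may change from line to line. We always put $\beta=1/\alpha$.

If $U,U'$ are independent and uniform on $(0,1)$, direct integration gives
$$\Phi_\gamma(u)=\mathrm P[U\,U'^{1/\gamma}\le u]=\int_0^1\min\bigl(1,(u/v)^\gamma\bigr)\,dv=\int_0^1\min\bigl(1,ux^{-1/\gamma}\bigr)\,dx.\tag{2.1}$$
The following properties are checked in the appendix:
$$\Phi_\gamma(u)\ge\min(1,u),\qquad\text{and}\qquad \Phi_\gamma(u)\le3\min(1,u)\ \text{ if }\gamma\ge3/2;\tag{2.2}$$
$$\Phi_\gamma(uv)\le2v^{\gamma/3}\,\Phi_\gamma(u)\qquad\text{if }\gamma\le3/2\text{ and }u,v\in(0,1].\tag{2.3}$$

We use Wendel's formula [16]: for $N$ independent uniform points of $\mathrm S^{d-1}$, the origin lies outside their convex hull with probability $2^{1-N}\sum_{k<d}\binom{N-1}k$. In particular it lies in the hull with probability $2^{-d}$ if $N=d+1$, and with probability at least $1/2$ if $N\ge2d$.

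## 3. Condition Numbers and the Margin

The *margin* of a matrix with rows $a_1,\dots,a_n$ is
$$s(A)=\min_{\|u\|=1}\max_i\langle a_i,u\rangle .$$
The number $\mathscr C(A)$ is invariant under positive scaling of the rows, and for unit rows $\mathscr C(A)=1/|s(A)|$. Renegar's number $\mathscr C_R(A)$ is the inverse relative distance of $A$ to ill-posedness. With the norms of [13, §3] it satisfies the inequalities of Cheung and Cucker [5],
$$\frac{\mathscr C(A)}{\sqrt m}\le\mathscr C_R(A)\le\frac{\|A\|_2}{\min_i\|a_i\|}\,\mathscr C(A),\tag{3.1}$$
which are all that we shall need about it.

**Lemma 3.1.**

i) $|s(A)-s(A')|\le\max_i\|a_i-a_i'\|$.

ii) If $y$ lies in the convex hull of the rows, then $s(A)\ge-\|y\|$. For $r\ge0$, we have $s(A)\ge r$ if and only if the hull contains $r\mathbb B$.

iii) Multiplying the rows by numbers in $(0,1]$ does not increase $|s(A)|$.

iv) If all rows but one are fixed and $\varphi(y)$ is the margin as a function of the remaining row, then every set $\{\varphi>\sigma\}$ is convex.

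*Proof.* The function $u\mapsto\max_i\langle a_i,u\rangle$ is the support function of the hull. This gives i) and ii). The scaling in iii) preserves the sign of each value of this function and does not increase its modulus, so the same holds for its minimum. For iv), let $h$ be the support function of the fixed rows. Then $\{\varphi\ge\sigma\}$ is the intersection of the half-spaces $\{y:\langle y,u\rangle\ge\sigma\}$ over the unit vectors $u$ with $h(u)<\sigma$. The set $\{\varphi>\sigma\}$ is an increasing union of such sets. □

By i) and Rademacher's theorem, $s$ is differentiable almost everywhere. At such points we define the *weight* of row $i$ as $\lambda_i=\|\nabla_{a_i}s(A)\|$.

**Lemma 3.2.** *Wherever $s$ is differentiable, $\sum_i\lambda_i=1$ and $\|\sum_i\lambda_ia_i\|=|s(A)|$.*

*Proof.* Let $u$ attain the minimum defining $s(A)$. For a matrix $H$ with rows $h_i$ and $\tau>0$, we have $s(A+\tau H)\le s(A)+\tau\max_i\langle h_i,u\rangle$. The differential of $s$ is therefore dominated by $H\mapsto\max_i\langle h_i,u\rangle$. This is the support function of the set of all $(p_1u,\dots,p_nu)$ with $p$ a probability vector, so the gradient belongs to that set. Hence $\nabla_{a_i}s=\lambda_iu$ and $\sum_i\lambda_i=1$.

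Now let $G\in\mathbb R^{m\times m}$. Testing with the normalisation of $(I+\tau G)^{-1}u$ gives
$$s\bigl(A(I+\tau G)\bigr)\le\frac{s(A)}{\|(I+\tau G)^{-1}u\|}$$
for small $\tau$ of either sign, with equality at $\tau=0$. The derivatives at $0$ must agree, so $\langle\sum_i\lambda_ia_i,Gu\rangle=s(A)\langle u,Gu\rangle$. As $Gu$ is arbitrary, $\sum_i\lambda_ia_i=s(A)u$. □

## 4. Splitting a Uniformly Absolutely Continuous Distribution

For $\alpha\in(0,1]$ and $K\ge1$, let $\mathcal U(\alpha,K)$ be the class of probability measures on $\mathrm S^{m-1}$ that satisfy (1.1). By [13, Proposition 4.3], a measure with smoothness parameter $\alpha$ belongs, for every $\alpha'\in(0,\alpha)$, to some class $\mathcal U(\alpha',K)$. We shall write such measures as mixtures of measures with bounded densities.

**Lemma 4.1.** *Let $\mu\in\mathcal U(\alpha,K)$ and $0<q\le1/2$. There is a pair $(X,W)$, with $X$ of law $\mu$ and $W$ uniform on $(0,1)$, such that the conditional law of $X$ given $W=w$ has a density bounded by*
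$$M(w)=\begin{cases}(2K/w)^\beta,&w\le q,\\ q\,(2K/q)^\beta,&w>q.\end{cases}$$

*Proof.* Let $f$ be the density of $\mu$. Since $\mu$ has no atoms, there are Borel sets $B_0\supseteq B_1\supseteq\cdots$ with $\mu(B_k)=q2^{-k}$ such that no value of $f$ outside $B_k$ exceeds a value of $f$ on $B_k$. By (1.1), $\nu(B_k)\ge(q2^{-k}/K)^\beta$. Hence outside $B_k$,
$$f\le\mu(B_k)/\nu(B_k)\le K^\beta(q2^{-k})^{1-\beta}.$$
If $W=w\in(q2^{-k},q2^{1-k}]$ with $k\ge1$, draw $X$ from $\mu$ conditioned on $B_{k-1}\setminus B_k$. This set has mass $q2^{-k}$, so the conditional density is at most $(K2^k/q)^\beta\le(2K/w)^\beta$. If $W>q$, draw $X$ from $\mu$ conditioned on the complement of $B_0$. The density is then at most $2K^\beta q^{1-\beta}\le q(2K/q)^\beta$. □

## 5. Tails of the Goffin–Cheung–Cucker Number

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $n\ge m\ge2$, and let the rows of $A$ be independent with laws in $\mathcal U(\alpha,K)$. Then for all $t>0$,*
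$$\mathrm P[\mathscr C(A)>t]\le\Phi_{m\alpha}(L/t),\qquad L=m^3\,(CKn/m)^{1/\alpha}.$$

By (2.1), this says that $\ln\mathscr C(A)$ is stochastically dominated by $\ln L+E_1+E_2/(m\alpha)$, where $E_1,E_2$ are independent standard exponential variables. In particular,
$$\mathrm E\ln\mathscr C(A)\le\frac1\alpha\ln\frac{CKn}m+3\ln m+1+\frac1{m\alpha}.$$

We deduce Theorem 5.1 from an estimate for bounded densities, which is proved afterwards. For positive $x_2,\dots,x_m$ put
$$\Gamma(x_2,\dots,x_m)=x_m\prod_{k=2}^{m-1}\Bigl(\frac{x_k}{x_{k+1}}\Bigr)^{1/(m-k+1)}.$$
Since $1/(m-k+1)$ increases with $k$, this is a weighted geometric mean of the $x_k$ with positive weights. In particular it increases in each variable.

**Theorem 5.2.** *Let the rows of $A$ be independent unit vectors with densities bounded by $M_1,\dots,M_n$. Put $N_k=\sum_{i\ge k}M_i$ and $\ell=\lfloor m/2\rfloor$. For every $\varepsilon>0$, the probability $\mathrm P[|s(A)|<\varepsilon]$ is at most each of*

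i) $3m\,\varepsilon N_1$,

ii) $20m^2\,\varepsilon\,N_{\ell+1}^{1-2/m}N_1^{2/m}$,

iii) $C^m\,\varepsilon\,\Gamma(N_2,\dots,N_m)$.

*Proof of Theorem 5.1.* Put $\varepsilon=1/t$, $q=m/(2n)$ and $M_0=(2K/q)^\beta=(4Kn/m)^\beta$. Apply Lemma 4.1 to each row independently, obtaining $W_1,\dots,W_n$. Let $W_{(1)}\le\dots\le W_{(n)}$ be their order statistics, and set
$$J=\#\{i:W_i\le q\},\qquad R_k=\max(1,q/W_{(k)}).$$
The variable $J$ is binomial with mean $m/2$.

Condition on the $W_i$ and list the rows in order of increasing $W_i$. They remain independent, and Theorem 5.2 applies with $M_k=M(W_{(k)})$. The rows with $W_i>q$ contribute at most $nqM_0\le mM_0$ to any $N_k$. Therefore
$$N_k\le(J+m)\,M_0\,R_k^\beta.\tag{5.1}$$

*Case 1: $m\alpha\ge12$.* By Theorem 5.2 ii) and (5.1),
$$\mathrm P[|s(A)|<\varepsilon]\le20m^2\varepsilon M_0\;\mathrm E\bigl[(J+m)\,R_{\ell+1}^\beta\,R_1^{2\beta/m}\bigr].$$
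Let $k=\ell+1$, so that $k>m/2\ge6\beta$. For $x\ge1$,
$$\mathrm P[R_k>x]\le\binom nk(q/x)^k\le(e/x)^k,\qquad\mathrm P[R_1>x]\le m/x .$$
Integrating, and using $6\beta/m\le1/2$, we get
$$\mathrm E R_k^{3\beta}\le2e^{3\beta},\qquad\mathrm E R_1^{6\beta/m}\le2m^{6\beta/m}\le2\cdot2^{6\beta}.$$
Also $\mathrm E(J+m)^3\le Cm^3$. Hölder's inequality now bounds the probability by $C^\beta m^3M_0\varepsilon$, and (2.2) finishes this case.

*Case 2: $m\alpha<12$.* First let $z_1<\dots<z_m$ be the order statistics of exactly $m$ independent uniform variables on $(0,1)$. By Rényi's representation [17], $U_m=z_m^m$ and $U_k=(z_k/z_{k+1})^k$, $k<m$, are independent and uniform. We have
$$\Gamma(1/z_2,\dots,1/z_m)^m=U_m^{-1}\prod_{k=2}^{m-1}U_k^{-m/(k(m-k+1))}.$$
For $2\le k\le m-1$ we have $k(m-k+1)\ge2(m-1)\ge4m/3$. Each factor in the product therefore has expectation at most $4$. Conditioning on these factors gives
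$$\mathrm P[\Gamma(1/z_2,\dots,1/z_m)>x]\le4^mx^{-m}\qquad(x>0).\tag{5.2}$$

Given $J$, the numbers $W_i/q$ that are at most $1$ are $J$ independent uniform variables. Adjoin $m$ more. For $k\le m$, $R_k$ is at most the reciprocal of the $k$th smallest of these $J+m$ numbers. A union bound over the $m$-element subsets and (5.2) yield
$$\mathrm P[\Gamma(R_2,\dots,R_m)>x\mid J]\le2^{J+m}4^mx^{-m}.$$
Put $\Xi=(J+m)^\alpha\,\Gamma(R_2,\dots,R_m)$. Since $(J+m)^{m\alpha}\le(J+m)^{12}\le C2^{J+m}$ and $\mathrm E4^J\le e^{3m/2}$, it follows that
$$\mathrm P[\Xi>x]\le(C/x)^m\qquad(x>0).$$

By Theorem 5.2 iii) and (5.1), the conditional probability of $|s(A)|<\varepsilon$ given the $W_i$ is at most $a\,\Xi^\beta$, where $a=C^mM_0\varepsilon$. Hence
$$\mathrm P[|s(A)|<\varepsilon]\le\int_0^1\mathrm P[a\,\Xi^\beta>v]\,dv\le\int_0^1\min\bigl(1,(C^\beta a/v)^{m\alpha}\bigr)\,dv=\Phi_{m\alpha}(C^\beta a).$$
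Since $m<12\beta$, the argument $C^\beta a$ is at most $(CKn/m)^\beta\varepsilon$ after enlarging $C$. □

We turn to Theorem 5.2. Multiply the rows by independent copies of the length of a uniform point of the shell $\{1/2\le\|y\|\le1\}$. This produces independent vectors $Y_1,\dots,Y_n$ in the shell, and $Y_i$ has Lebesgue density at most $\frac43M_i/\mathrm{vol}\,\mathbb B$. Let $Y$ be the matrix with these rows. By Lemma 3.1 iii), it is enough to bound the probability of
$$\mathcal E=\{|s(Y)|<\varepsilon\}.$$
The weights $\lambda_i$ of $Y$ are defined almost surely. Put $T_k=\sum_{i\ge k}\lambda_i$. By Lemma 3.2, on $\mathcal E$ we have, for every index $j$ and every linear subspace $\mathcal V$,
$$\lambda_j\operatorname{dist}(Y_j,\mathcal V)\le\varepsilon+\sum_{i\ne j,\ Y_i\notin\mathcal V}\lambda_i.\tag{5.3}$$

**Lemma 5.3.** *Fix $j$ and $b,v>0$. Let $Q$ be a convex body depending measurably on $(Y_i)_{i\ne j}$, with $b\mathbb B\subseteq Q$ and $\mathrm{vol}\,Q\le v\,\mathrm{vol}\,\mathbb B$. Then*
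$$\mathrm E\bigl[\lambda_j\,\mathbf 1_{\mathcal E}\,\mathbf 1_{\{Y_j\in Q\}}\bigr]\le3m\,\varepsilon M_j\,v/b .$$

*Proof.* Fix the other rows and let $\varphi$ be as in Lemma 3.1 iv), so that $\lambda_j=\|\nabla\varphi(Y_j)\|$ almost surely. The coarea formula for perimeters [10, §5.5] gives
$$\int_{Q\cap\{|\varphi|<\varepsilon\}}\|\nabla\varphi\|\,dy=\int_{-\varepsilon}^{\varepsilon}\operatorname{Per}\bigl(\{\varphi>\sigma\};\operatorname{int}Q\bigr)\,d\sigma .$$
The integrand on the right is at most the surface area of the convex set $\{\varphi>\sigma\}\cap Q$. Surface area is monotone on convex sets, so this is at most the surface area of $Q$. The inclusion $Q+\tau b\mathbb B\subseteq(1+\tau)Q$ shows that the latter is at most $m\,\mathrm{vol}\,Q/b$. Multiplying by the density bound for $Y_j$ gives $\frac83m\varepsilon M_jv/b$. □

*Proof of Theorem 5.2.* Take $Q=\mathbb B$ in Lemma 5.3 and sum over $j\ge k$. Markov's inequality gives
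$$\mathrm P[\mathcal E,\ T_k\ge\tau]\le3m\,\varepsilon N_k/\tau\qquad(\tau>0).\tag{5.4}$$
Since $T_1=1$, this proves i).

ii) Put
$$d=m-\ell+1>m/2,\qquad\eta=\frac1{8\ell}\Bigl(\frac{N_{\ell+1}}{N_1}\Bigr)^{1/d}.$$
It suffices to prove $\mathrm P[\mathcal E]\le5m\varepsilon N_{\ell+1}/\eta$. As $N_{\ell+1}\ge1$, we may assume $\varepsilon\le\eta$. By (5.4), the part of $\mathcal E$ on which $T_{\ell+1}\ge\eta$ has probability at most $3m\varepsilon N_{\ell+1}/\eta$.

On the rest of $\mathcal E$, some $j\le\ell$ has $\lambda_j\ge1/(2\ell)$. Let $\mathcal V_j$ be the span of the $Y_i$ with $i\le\ell$, $i\neq j$, and let $b=4\ell\eta\le1/2$. By (5.3), $Y_j$ lies in
$$Q_j=\{y\in\mathbb B:\operatorname{dist}(y,\mathcal V_j)\le b\}.$$
This set contains $b\mathbb B$, and it is contained in a rotated copy of $\mathbb B^{m-d}\times b\mathbb B^d$. Since $\mathbb B^{m-d}\times\mathbb B^d\subseteq\sqrt2\,\mathbb B$, its volume is at most $2^{m/2}b^d\,\mathrm{vol}\,\mathbb B\le(2b)^d\,\mathrm{vol}\,\mathbb B$. By Lemma 5.3, the rest of $\mathcal E$ has probability at most
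$$\sum_{j\le\ell}2\ell\cdot3m\varepsilon M_j\frac{(2b)^d}b\le\frac{3m\varepsilon N_1(8\ell\eta)^d}{2\eta}=\frac{3m\varepsilon N_{\ell+1}}{2\eta}.$$

iii) Define thresholds by $\tau_2=1/5$ and $\tau_{k+1}=\eta_k\tau_k$, where
$$\eta_k=\frac14\Bigl(\frac{N_{k+1}}{\sqrt m\,N_k}\Bigr)^{1/(m-k+1)}\le\frac14\qquad(2\le k\le m-1).$$
We shall show that
$$\mathrm P[\mathcal E]\le6m^{5/2}\,\varepsilon N_m/\tau_m.\tag{5.5}$$
This suffices, because $N_m/\tau_m\le5\cdot4^{m-2}m^{(\ln m)/2}\,\Gamma(N_2,\dots,N_m)$ and $m^{5/2+(\ln m)/2}\le C^m$.

We may assume $\varepsilon\le\tau_m$. On $\mathcal E$, inequality (5.3) with $j=1$ and $\mathcal V=\{0\}$ gives $(1-T_2)/2\le\varepsilon+T_2$, whence $T_2\ge\tau_2$. Thus
$$\Lambda=\max_{2\le k\le m}T_k/\tau_k\ge1 .$$
Let $\mathcal E_k$ be the part of $\mathcal E$ on which the maximum is attained at $k$. By (5.4), $\mathrm P[\mathcal E_m]\le3m\varepsilon N_m/\tau_m$.

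Fix $k<m$. On $\mathcal E_k$,
$$\lambda_k=T_k-T_{k+1}\ge\Lambda(\tau_k-\tau_{k+1})\ge\Lambda\tau_k/2 .$$
For $k<i\le m$, let $\mathcal V_i$ be the span of the $Y_l$ with $l<i$, $l\ne k$. Since $\varepsilon+T_i\le2\Lambda\tau_i$, inequality (5.3) gives
$$\operatorname{dist}(Y_k,\mathcal V_i)\le b_i:=4\tau_i/\tau_k\le1 .$$
So $Y_k$ lies in the convex body
$$Q=\{y\in\mathbb B:\operatorname{dist}(y,\mathcal V_i)\le b_i\text{ for }k<i\le m\},$$
which is determined by the other rows and contains $b_m\mathbb B$.

The spaces $\mathcal V_i$ are nested and $\dim\mathcal V_i\le i-2$. Choose an orthonormal basis whose first $i-2$ vectors span a space containing $\mathcal V_i$, for each $i$. In this basis,
$$Q\subseteq\mathbb B^{k-1}\times\prod_{i=k+1}^m[-b_i,b_i]\times[-b_m,b_m].$$
For $d\ge2$ one has $\mathrm{vol}\,\mathbb B^{d-1}/\mathrm{vol}\,\mathbb B^d\le\sqrt{(d+1)/(2\pi)}\le\sqrt d/2$. We may therefore take $v=\sqrt m\,b_m\prod_{i=k+1}^m(\sqrt m\,b_i)$ in Lemma 5.3. As $\lambda_k\ge\tau_k/2$ on $\mathcal E_k$, this yields
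$$\mathrm P[\mathcal E_k]\le\frac{6m^{3/2}\varepsilon M_k}{\tau_k}\prod_{i=k+1}^m\frac{4\sqrt m\,\tau_i}{\tau_k}=\frac{6m^{3/2}\varepsilon M_k}{\tau_k}\prod_{l=k}^{m-1}\bigl(4\sqrt m\,\eta_l^{\,m-l}\bigr).$$
By the choice of $\eta_l$, the $l$th factor is at most $N_{l+1}/(N_l\eta_l)$. The last product thus telescopes to at most $N_m\tau_k/(N_k\tau_m)$. Since $M_k\le N_k$, we obtain $\mathrm P[\mathcal E_k]\le6m^{3/2}\varepsilon N_m/\tau_m$. Summing over $k$ proves (5.5). □

## 6. Rows of Unequal Smoothness, and Examples

**Theorem 6.1.** *Fix $n\ge m\ge2$. Let the rows of $A$ be independent unit vectors with absolutely continuous laws and smoothness parameters $0<\alpha_1\le\dots\le\alpha_n$. With $\gamma_*$ as in (1.3),*
$$\mathrm P[\mathscr C(A)>t]=\tilde O(t^{-\gamma_*}).$$

If all $\alpha_i$ equal $\alpha$, then $\gamma_*=\min(1,m\alpha)$, because $k(m-k+1)\ge m$ with equality at $k=m$. This is the conjecture of [13], which also follows directly from Theorem 5.1.

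*Proof.* Let $0<g<\gamma_*$ and $p_i=\alpha_i\,g/\gamma_*$. Choose $\alpha_i'\in(p_i,\alpha_i)$, and choose $K$ so that the law of row $i$ lies in $\mathcal U(\alpha_i',K)$ for every $i$. Lemma 4.1 with $q=1/2$ gives independent random density bounds $M_i$ with $1\le M_i\le(2K/W_i)^{1/\alpha_i'}$. Thus $\mathrm EM_i^{p_i}<\infty$.

Condition on the $W_i$, and choose a permutation $\pi$ with $M_{\pi(1)}\ge\dots\ge M_{\pi(n)}$. In this order $N_k\le nM_{\pi(k)}$. Since $g\le1$, Theorem 5.2 iii) bounds the conditional probability of $\mathscr C(A)>t$ by
$$(C^mn/t)^g\;\Gamma(M_{\pi(2)},\dots,M_{\pi(m)})^g .$$
Put $x_k=M_{\pi(k)}/M_{\pi(k+1)}$ for $k<m$, and $x_m=M_{\pi(m)}$. All these numbers are at least $1$. By (1.3), for $2\le k\le m$,
$$\frac g{m-k+1}\le p_1+\dots+p_k\le p_{\pi(1)}+\dots+p_{\pi(k)} .$$
Consequently
$$\Gamma(M_{\pi(2)},\dots,M_{\pi(m)})^g=\prod_{k=2}^mx_k^{g/(m-k+1)}\le\prod_{k=1}^mx_k^{p_{\pi(1)}+\dots+p_{\pi(k)}}=\prod_{k=1}^mM_{\pi(k)}^{p_{\pi(k)}}\le\prod_{i=1}^nM_i^{p_i}.$$
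The right-hand side has finite expectation, by independence. □

**Example 1.** If a density $f$ lies in $L^p(\nu)$ with $p>1$, Hölder's inequality puts its law in $\mathcal U(1-1/p,\|f\|_p)$. Independent rows with densities in $L^p$ for some $p>m/(m-1)$ therefore give $\mathrm P[\mathscr C(A)>t]=O(1/t)$, the same rate as uniform rows.

**Example 2.** If one row has an arbitrary positive smoothness parameter and the others have parameter $1$, then $\gamma_*=1$. If two rows have parameter $a$ and the others have parameter $1$, then $\gamma_*=\min(1,2(m-1)a)$. For $m\ge3$ and small $a$, the exponent is then set by the event that these two rows are nearly antipodal.

## 7. Tails of the Renegar Number

The next result replaces $\alpha$ by $\min(1,m\alpha)$ in [13, Theorem 7.2].

**Theorem 7.1.** *Fix $n\ge m\ge2$. Let $A$ have rows $\rho_iX_i$, where the $X_i$ are as in Theorem 6.1 and the $\rho_i$ are i.i.d. positive variables independent of them. Suppose that $\mathrm P[\rho_1>t]=\tilde O(t^{-\kappa_+})$ and $\mathrm P[\rho_1^{-1}>t]=\tilde O(t^{-\kappa_-})$ with $\kappa_\pm>0$. Then*
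$$\mathrm P[\mathscr C_R(A)>t]=\tilde O\bigl(t^{-\min(\gamma_*,\kappa_+,\kappa_-)}\bigr).$$

*Proof.* Let $0<g<\min(\gamma_*,\kappa_+,\kappa_-)$. By (3.1) and $\|A\|_2\le\sqrt n\max_i\rho_i$,
$$\mathscr C_R(A)^g\le n^{g/2}\Bigl(1+\sum_{i\ne j}\rho_i^g\rho_j^{-g}\Bigr)\mathscr C(A)^g .$$
The number $\mathscr C(A)$ depends only on the $X_i$, and it has a finite $g$th moment by Theorem 6.1. By independence, $\mathrm E\,\mathscr C_R(A)^g<\infty$. Now apply Markov's inequality. □

By the left inequality in (3.1) and Proposition 8.3 below, $\gamma_*$ cannot be replaced here by a larger number.

## 8. Optimality of the Bounds

As in [13, Theorem 8.6], our main examples concentrate mass near an equator. Here the masses and widths are chosen to capture the dependence on $n$ and $K$, and the logarithm.

**Theorem 8.1.** *Let $n\ge m\ge2$, $\alpha\in(0,1]$ and $K\ge1300$, and put $L_0=\frac{\sqrt m}{40}\bigl(\frac{Kn}{8m}\bigr)^{1/\alpha}$. In each statement, $A$ has i.i.d. rows of law $\mu$.*

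i) *If $n\ge8m$, then for every $t>0$ there is $\mu\in\mathcal U(\alpha,K)$ with $\mathrm P[\mathscr C(A)>t]\ge\frac1{16}\min(1,L_0/t)$.*

ii) *If $m\alpha\le3/2$, then there is a single $\mu\in\mathcal U(\alpha,K)$ with $\mathrm P[\mathscr C(A)>t]\ge16^{-m}\,\Phi_{m\alpha}(L_0/t)$ for all $t>0$.*

iii) *If $n\ge8m$, then the lower bound in (1.2) holds.*

Some preparation is needed. Write a point of the sphere, other than the poles, as $(V,Z)/\sqrt{1+Z^2}$ with $V\in\mathrm S^{m-2}$ and $Z\in\mathbb R$. Under $\nu$, the vector $V$ is uniform and independent of $Z$. The density of $Z$ is $c_m(1+z^2)^{-m/2}$, where $c_m\ge(m-1)/\sqrt{2\pi m}$. With $\delta=1/\sqrt m$, this density is at least $1/(40\delta)$ on $[-2\delta,2\delta]$.

For an interval $I\subseteq[-2\delta,2\delta]$, let $\pi_I$ be the law obtained by taking $Z$ uniform on $I$ instead. Then
$$d\pi_I/d\nu\le40\,\delta/|I|.\tag{8.1}$$
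Put $\pi_+=\pi_{[\delta,2\delta]}$. By Lemma 3.1 iii), in lower bounds for $\mathrm P[|s|<\varepsilon]$ we may use the unnormalised rows $(V_i,Z_i)$, and we do so.

**Lemma 8.2.** *Let $r=2^{-m}/(3m^2)$ and $0<h\le r\delta$. Suppose that the rows of $A$ are independent, that $m$ of them have law $\pi_{[-h,h]}$, and that the others have law $\pi_+$. Then $\mathrm P[|s(A)|<\varepsilon]\ge2^{-m}\min(1,\varepsilon/h)$ for all $\varepsilon>0$.*

*Proof.* Let the first $m$ rows be the special ones, and let $s'$ be the margin of $V_1,\dots,V_m$ in $\mathbb R^{m-1}$. Wendel's formula gives $\mathrm P[s'\ge0]=2^{1-m}$. Moreover $\mathrm P[|s'|<r]\le2^{-m}$. For $m\ge3$ this is Theorem 5.2 i) in dimension $m-1$, and for $m=2$ we have $|s'|=1$. So with probability at least $2^{-m}$, the simplex spanned by $V_1,\dots,V_m$ contains $r\mathbb B^{m-1}$. Fix such $V_1,\dots,V_m$.

Let $v\mapsto\langle\xi,v\rangle+z_0$ be the affine function that takes the value $Z_i$ at $V_i$ for $i\le m$. Its modulus is at most $h$ on the simplex, so $\|\xi\|\le h/r\le\delta$. The inner product of $(\xi,-1)$ with each of the first $m$ rows is $-z_0$, and with every other row it is at most $0$. Hence $s(A)\le|z_0|$. The point $(0,z_0)$ lies in the convex hull of the rows, so also $s(A)\ge-|z_0|$.

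Finally, $z_0$ is a fixed convex combination of $Z_1,\dots,Z_m$. Its density is symmetric, log-concave and supported in $[-h,h]$. Therefore $\mathrm P[|z_0|<\varepsilon]\ge\min(1,\varepsilon/h)$. □

*Proof of Theorem 8.1.* Put $\varepsilon=1/t$.

i) Let $q=4m/n\le1/2$, $D=(K/(2q))^\beta\ge K$ and $h=40\delta/D=1/L_0$. Note that $h\le\delta$. For $a\in[-h,h]$ define
$$\mu_a=(1-q)\pi_++q\,\pi_{[a,a+h]} .$$
By (8.1),
$$\mu_a(B)\le40\,\nu(B)+q\min(1,D\nu(B))\le(40+qD^\alpha)\,\nu(B)^\alpha\le K\nu(B)^\alpha .$$

Construct the corresponding matrices $A_a$ on one probability space. Each row is *special* with probability $q$, and then $Z_i=a+hU_i$ with $U_i$ uniform on $(0,1)$. Nothing else depends on $a$. The number of special rows has mean $4m$ and variance at most $4m$. By Chebyshev's inequality, with probability at least $1/2$ there are more than $2m$ rows of each kind. By Wendel's formula, with probability at least $1/8$ the origin lies both in the hull of the special $V_i$ and in the hull of the remaining $V_i$.

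Suppose this happens. At $a=0$ all $Z_i$ are positive, so $s(A_0)<0$. At $a=-h$ the hull of the rows contains points $(0,z)$ and $(0,z')$ with $z\le0<z'$, so $s(A_{-h})\ge0$. The $1$-Lipschitz function $a\mapsto s(A_a)$ thus vanishes somewhere in $[-h,0]$. Its modulus is below $\varepsilon$ on a subinterval of $[-h,h]$ of length $\min(\varepsilon,h)$. By Fubini's theorem,
$$\frac1{2h}\int_{-h}^h\mathrm P[|s(A_a)|<\varepsilon]\,da\ge\frac1{16}\min(1,\varepsilon/h),$$
so some $\mu_a$ has the required property.

ii) Now $\beta\ge2m/3\ge4/3$. Put
$$q=\frac m{2n},\qquad b=\frac{14q}K=\frac{7m}{Kn},\qquad h_k=20\,\delta\,(b2^{-k})^\beta\quad(k\ge0).$$
Then $1/h_0\ge L_0$. Also $b^{-\beta}\ge(K/7)^{2m/3}\ge32^m\ge60m^22^m$, so $h_0\le r\delta$. Define
$$\mu=(1-q)\pi_++q\sum_{k\ge1}2^{-k}\pi_{[-h_k,h_k]} .$$
For a Borel set $B$ let $x=\nu(B)^\alpha/b$. By (8.1), $\pi_{[-h_k,h_k]}(B)\le\min(1,(2^kx)^\beta)$. Splitting the sum at $2^kx=1$ gives
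$$\sum_{k\ge1}2^{-k}\min\bigl(1,(2^kx)^{4/3}\bigr)\le\frac x{1-2^{-1/3}}+2x\le7x .$$
Hence $\mu(B)\le(40+K/2)\,\nu(B)^\alpha$, and $\mu\in\mathcal U(\alpha,K)$.

Consider the event that exactly $m$ rows come from the $k$th component and all the others from $\pi_+$. Since $\binom nm\ge(n/m)^m$ and $1-q\ge4^{-q}$, its probability is
$$\binom nm(q2^{-k})^m(1-q)^{n-m}\ge4^{-m}2^{-km}.$$
These events are disjoint for different $k$. With $u=\varepsilon/h_0$, Lemma 8.2 gives
$$\mathrm P[|s(A)|<\varepsilon]\ge8^{-m}\sum_{k\ge1}2^{-km}\min(1,u2^{k\beta})\ge16^{-m}\,\Phi_{m\alpha}(u).$$
The second inequality follows by splitting the last integral in (2.1) at the points $2^{-km}$.

iii) If $m\alpha\ge3/2$, use i) and (2.2). If $t\le L_0$, use i) and $\Phi_{m\alpha}\le1$. In the remaining case, (2.3) with $v=2^{-15\beta}$ gives
$$\Phi_{m\alpha}(vL_0/t)\le2^{1-5m}\,\Phi_{m\alpha}(L_0/t)\le16^{-m}\,\Phi_{m\alpha}(L_0/t),$$
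and ii) applies. In all cases the lower bound in (1.2) holds with $c=2^{-15}/320$. □

The laws in Lemma 8.2 have bounded densities. That lemma therefore also recovers the estimate $\mathrm P[\mathscr C(A)>t]=\Omega(1/t)$ of [6] for uniform rows. Together with Theorems 5.1 and 8.1 ii), this shows that for fixed $n\ge m\ge2$ and $K\ge1300$, the appropriate one of the rates $t^{-m\alpha}$, $t^{-1}\ln t$, $t^{-1}$ is attained by a single law in $\mathcal U(\alpha,K)$.

**Proposition 8.3.** *For all $n\ge m\ge2$ and $0<\alpha_1\le\dots\le\alpha_n\le1$, there are independent rows with these smoothness parameters for which $\mathrm P[\mathscr C(A)>t]=\Omega(t^{-\gamma_*})$.*

*Proof.* Let $k$ attain the inner minimum in (1.3), and let $\mathcal V$ be the span of the first $k-1$ coordinate vectors. The function
$$F(x)=\nu\{y:\operatorname{dist}(y,\mathcal V)\le\operatorname{dist}(x,\mathcal V)\}$$
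is uniform on $(0,1)$ under $\nu$. Let $\mu_i$ have density $2\alpha_iF^{\alpha_i-1}\mathbf 1_{\{x_m>0\}}$. Then $\mu_i(B)\le2\nu(B)^{\alpha_i}$ and $\mu_i\{F\le v\}=v^{\alpha_i}$, so $\mu_i$ has smoothness parameter $\alpha_i$.

With these laws, all rows have positive last coordinate, so $s(A)<0$. The first $k$ rows are all within distance $\varepsilon$ of $\mathcal V$ with probability of order $\varepsilon^{(m-k+1)(\alpha_1+\dots+\alpha_k)}$. The directions of their projections onto $\mathcal V$ are uniform and independent of the distances. So with conditional probability $2^{1-k}$, the hull of these projections contains the origin. In that event $s(A)>-\varepsilon$ by Lemma 3.1 ii). This settles the case $\gamma_*<1$.

If $\gamma_*=1$, use the laws $(\mu_i+\nu)/2$, which have the same smoothness parameters. The tail is then at least $2^{-n}$ times the tail for uniform rows. □

## 9. Conclusions

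For independent rows with smoothness parameter $\alpha>0$, the optimal tail exponent of $\mathscr C(A)$ is $\min(1,m\alpha)$, and for unequal parameters it is given by (1.3). Under (1.1), with $n\ge8m$ and $K\ge1300$, the worst-case tail has the profile $\Phi_{m\alpha}$ on the scale $(Kn/m)^{1/\alpha}$, up to the factors displayed in (1.2). We have not determined the correct power of $m$ in that scale: our bounds place it between $1/2$ and $3$.

## 10. Appendix

*Proof of (2.2) and (2.3).* The two integrals in (2.1) show that $\Phi_\gamma(u)\ge\max(u^\gamma,u)$ for $u\le1$. For $\gamma>1$, the last integral is at most $u\gamma/(\gamma-1)$. This proves (2.2).

Let $u,v\in(0,1]$. Splitting the first integral for $\Phi_\gamma(uv)$ at $v$ gives
$$\Phi_\gamma(uv)=v\,\Phi_\gamma(u)+u^\gamma\bigl(\Phi_\gamma(v)-v\bigr)\le\Phi_\gamma(u)\,\Phi_\gamma(v).$$
If $\gamma\le3/2$, then $\Phi_\gamma(v)\le\int_0^1(v/x)^{\gamma/3}\,dx\le2v^{\gamma/3}$. This proves (2.3). □
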